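# A Randomized Approximation Scheme for Locating Identical Servers in Planar Hypercube Queues with Polynomial $p$-Median Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time approximation scheme for placing $p$ servers so as to minimize mean response time in Larson's hypercube queueing model. The guarantee refers to the exact $2^p$-state model, and the solution uses exactly $p$ units. We assume that service times are exponential with a common rate, that units may share a site, and that each call takes the nearest available unit or is lost. The offered load per unit is bounded away from one. Travel times come from a planar network of bounded doubling dimension, which covers the Euclidean and rectilinear planes. Finally, dividing the number of stations by $m$ must raise the deterministic $p$-Median objective by at most a fixed power of $2m$, as it does under the square root law.

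This last condition can be weakened to a polynomial bound on the ratio of the longest response time to the $p$-Median objective. The algorithm then takes quasi-polynomial time, and its error is at most $\varepsilon$ times the optimum for a slightly smaller fleet. The proof splits the Markov chain into independent pieces by giving a few sites an unlimited supply of units, and then recovers the units that this costs.

## 1 Introduction

The hypercube model of Larson (1974) is the standard description of an emergency fleet whose units back one another up. When the closest unit is busy, a call takes a unit from a neighboring area, and that area's next call may be displaced in turn. The model evaluates a given set of locations. Choosing the locations has been studied at least since Berman and Larson (1982), and it is hard for two reasons. There are exponentially many placements, and the value of each is defined by a Markov chain with exponentially many states.

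Hua, Swersey, Xing and Zhang (2025) call this the *$p$-Hypercube problem*. They show that it is NP-hard and relate its extreme load regimes to the $p$-Median and $1$-Median problems. They then attack it by Bayesian optimization. One of their methods repeatedly swaps a few units, and it finds optimal placements in their experiments, but its regret bound grows exponentially with the number of sites. Their work leaves open whether near-optimal locations can be found in polynomial time at the intermediate loads where congestion matters.

We answer this question for identical exponential units that may share sites, under nearest-available dispatch with lost calls. Our results are as follows.

(i) **An approximation scheme with exactly $p$ units.** Suppose that the network is planar with bounded doubling dimension, that the load per unit is bounded away from one, and that the $p$-Median objective grows at most polynomially as stations are removed. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a placement within a factor $1+\varepsilon$ of optimal (Theorem 4). Call rates may vary arbitrarily between subregions. To our knowledge, this is the first approximation scheme for location in the hypercube model.

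(ii) **A guarantee for every growth exponent.** The dependence on the growth condition is explicit (Theorem 5). Under the same geometric and load assumptions, the algorithm takes quasi-polynomial time whenever the longest response time is within a polynomial factor of the $p$-Median objective. Its error is then measured against the optimum for a slightly smaller fleet.

(iii) **An exact decomposition of the queue.** If a small fraction of the occupied sites never run out of units, the chain splits into independent blocks. Blocks can be exchanged between two solutions without error. Local search on a suitable surrogate therefore has no poor local optima (§4).

(iv) **A staffing bound for overflow traffic.** Overflow is not Poisson. Nevertheless, the exponential moments of a site's workload are bounded in terms of its mean workload at slightly higher call rates. This lets us replace unlimited supplies by finite ones (§5).

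Section 2 discusses earlier work, and §3 gives the model and the theorems. Sections 4 and 5 build the algorithm, and §6 lists open questions. All proofs are in the supplementary material.

## 2 Literature Review

### 2.1 Location Models with Unavailable Units

Daskin (1983) and Berman, Krass and Menezes (2007) allow units to be unavailable, independently and with prescribed probabilities. Berman and Larson (1982) and Berman, Larson and Parkan (1987) derive availability from a queueing model, so that it depends on the locations. Work on such models has relied on heuristics, including the genetic algorithm of Geroliminis, Kepaptsoglou and Karlaftis (2011).

The closest work is Hua et al. (2025). Their main formulation uses Larson's approximation, allows service rates to depend on the site and the call, and has at most one unit per site. They also state the exact formulation, and they permit shared sites in their heavy-load theorem. We use the exact formulation, with shared sites and a common service rate.

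### 2.2 Spatial Hypercube Queueing Model

Larson (1975), Jarvis (1985) and Budge, Ingolfsson and Erkut (2009) replace the balance equations by small nonlinear systems. Hua, Luo, Swersey and Wen (2026) give a geometrically convergent exact method, which still works with all $2^p$ states. Our analysis uses a monotone coupling of a kind that is standard for overflow systems; see Jonckheere and Leskelä (2008).

### 2.3 Approximation Schemes

For the deterministic $p$-Median problem, Arora, Raghavan and Rao (1998) gave an approximation scheme in the plane. Local search is an approximation scheme in planar graphs (Cohen-Addad, Klein and Mathieu 2019) and in doubling metrics (Friggstad, Rezapour and Salavatipour 2019). General metrics admit no such scheme unless P = NP, and a recent preprint identifies $1+2/e$ as the threshold (OpenAI 2026).

From Cohen-Addad, Klein and Mathieu we take the division of a contracted Voronoi graph and the exchange of balanced groups of regions. Their facilities are always available. The new steps here are to carry the exchange over to a queueing system and to account for the units that it consumes.

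## 3 Model

### 3.1 Problem Formulation

Let $\mathcal I=\{1,\dots,N\}$ be the candidate sites and $\mathcal J=\{1,\dots,M\}$ the subregions. Subregion $j$ generates calls as an independent Poisson process of rate $\lambda_j$. Put $\Lambda=\sum_j\lambda_j>0$ and $w_j=\lambda_j/\Lambda$. Service times are independent and exponential with mean $1$.

The response time from $i$ to $j$ is $r_{ij}=\tau_i+t_{ij}$, where $\tau_i\ge0$ is the turnout time and $t_{ij}$ is the travel time. Let $D=\max_{i,j}r_{ij}>0$. The preference list of $j$ orders the sites by $r_{ij}$, with ties broken by site index. A call takes an idle unit from the first site on its list that has one. If all units are busy, the call is lost.

A *placement* is a vector $x\in\mathbb Z_+^{\mathcal I}$, with $|x|=\sum_i x_i$ units. Let $f(x)$ be the stationary mean response time of served calls. Define
$$
\mathrm{OPT}_H(q)=\min_{|x|=q}f(x),\qquad
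\mathrm{OPT}_M(q)=\min_{F\subseteq\mathcal I,\ 1\le|F|\le q}\ \sum_j w_j\min_{i\in F}r_{ij},
$$
and set $\mathrm{OPT}_M(0)=D$. We write $z_0=\mathrm{OPT}_M(p)$. Served calls come from the subregions in the proportions $w_j$. Hence $z_0\le\mathrm{OPT}_H(q)$ for $1\le q\le p$, which is the lower bound of Hua et al. (2025).

**Assumption 1 (Geometry).** Sites and subregions are vertices of a connected undirected planar graph with positive edge lengths, and $t$ is its shortest-path distance. Distinct sites are distinct vertices. For some $\kappa\ge1$, every ball in $(\mathcal I\cup\mathcal J,t)$ is covered by $2^\kappa$ balls of half its radius.

Points in the Euclidean or rectilinear plane satisfy this assumption with constant $\kappa$. To obtain the graph, draw all segments between the points and add vertices at the crossings.

**Assumption 2 ($p$-Median growth).** A number $\Gamma\ge1$ is given such that
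$$
\mathrm{OPT}_M(\lfloor p/m\rfloor)\le(2m)^\Gamma\,\mathrm{OPT}_M(p)\qquad\text{for all real }m\ge1 .
$$

This condition concerns only the deterministic problem. It implies $D\le(2p)^\Gamma z_0$. If $z_0>0$, it always holds with $\Gamma=\max\{1,\log_2(D/z_0)\}$.

**Example 3 (Square root law).** Consider the Euclidean or rectilinear plane. Suppose that $z_0\ge D/(\omega\sqrt p)$ for some $\omega\ge1$, in line with the law of Kolesar and Blum (1973). This holds if all turnout times are at least $D/(\omega\sqrt p)$. It also holds if no ball of radius $2D/(\omega\sqrt p)$ contains more than a $1/(2p)$ fraction of the demand.

Cover the sites by at most $q$ squares of side $O(D/\sqrt q)$, and keep the site with the least turnout time in each. This gives $\mathrm{OPT}_M(q)\le z_0+O(D/\sqrt{q+1})$, which is also true for $q=0$. So Assumption 2 holds with $\Gamma=O(\log 2\omega)$.

### 3.2 Main Results

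Let $n$ be $p+N+M$ plus the size of the graph. Arithmetic operations and random draws have unit cost.

**Theorem 4 (Approximation scheme).** Fix $\varepsilon,\delta\in(0,1/4)$, $\kappa$ and $\Gamma$. Suppose that Assumptions 1 and 2 hold and that $\Lambda\le(1-2\delta)p$. A randomized algorithm runs in time polynomial in $n$ and, with probability at least $1-1/n$, returns a placement $x$ with
$$
|x|=p,\qquad f(x)\le(1+\varepsilon)\,\mathrm{OPT}_H(p).
$$

We derive this from a result in which $\Gamma$ may grow with the instance.

**Theorem 5 (Arbitrary growth exponent).** For $\varepsilon,\delta\in(0,1/4)$ and $\kappa\ge1$ there is a constant $C=C(\varepsilon,\delta,\kappa)$ with the following property. Suppose that Assumptions 1 and 2 hold and that $\Lambda\le(1-2\delta)p$. A randomized algorithm runs in time $n^{(2\Gamma)^C}$ and, with probability at least $1-1/n$, returns a placement $x$ with
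$$
|x|=p,\qquad f(x)\le\mathrm{OPT}_H(p)+\varepsilon\,\mathrm{OPT}_H(\lceil(1-\delta)p\rceil).
$$

If $D/z_0\le n^{O(1)}$, we may take $\Gamma=O(\log n)$, and the running time is quasi-polynomial. The proofs are in §A.8 and §A.9. Constants hidden by $O(\cdot)$ are absolute unless we indicate otherwise.

## 4 A Surrogate with Unlimited Depots

### 4.1 An Overview of the Approach

We optimize a surrogate in which a site may receive infinitely many units at a fixed price. Such sites isolate parts of the queue from one another, which makes local search effective. Afterwards we replace each infinite supply by a finite one. This takes extra units, so the search must leave part of the fleet in reserve. Lemmas 10 and 13 show that the reserve costs little.

### 4.2 Configurations and Coupling

A *configuration* is a vector $x\in(\mathbb Z_+\cup\{\infty\})^{\mathcal I}$. A site with $x_i=\infty$ is a *depot*, and $|x|$ counts the units at the other sites. We add a fictitious depot $0$, which is last on every list and has response time $D$. It serves the calls that would otherwise be lost. The total number of busy units is then that of an $M/M/\infty$ queue, so the system is ergodic.

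We use the following quantities.

- $c_j(x)$ is the stationary mean response time of calls from $j$. The *cost* is $c(x)=\sum_j w_jc_j(x)$.
- $d_j(x)$ is the response time of the first depot on the list of $j$, and $d(x)=\sum_j w_jd_j(x)$. No call from $j$ has a response time above $d_j(x)$.
- $u(x)$ is the stationary mean number of busy units at depots other than $0$. It equals the rate of calls served there.

For a placement with $q\ge1$ units, the blocking probability $\Pi$ is given by Erlang's formula and depends only on $q$ and $\Lambda$. Thus
$$
c(x)=(1-\Pi)f(x)+\Pi D,\qquad f(x)\le c(x)\le f(x)+\Pi D. \tag{1}
$$

Number the units at each site, and let a call take the lowest-numbered idle unit there. Give every unit a rate-one Poisson clock whose rings make it idle.

**Lemma 6 (Coupling).** Let $x\ge x'$ coordinatewise. Run both systems with the same clocks, and let $x'$ receive every call that $x$ receives, and possibly others. Suppose that initially every unit idle in $x'$ is idle in $x$.

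(a) This remains true at all times. In particular, $c_j(x)\le c_j(x')$.

(b) Suppose that the calls are the same. Call a unit *discrepant* if it is busy in $x'$ and idle in $x$. If a call takes different units $a$ in $x$ and $a'$ in $x'$, then $a$ was discrepant or is absent from $x'$. Afterwards $a'$ is discrepant and $a$ is not. If $a$ is at a depot of $x'$, then $a'$ is at the same depot.

So the number of discrepant units rises only when $x$ uses a unit that $x'$ lacks, and each discrepancy is erased at rate one.

In particular, take $x=x'$, with one copy started empty and the other stationary. The first copy's busy set is contained in the second's, and their expected difference at time $t$ is $\Lambda e^{-t}$. Simulation therefore estimates $c(x)/D$, or the mean number of busy units at a site, to additive accuracy $\zeta$ in time polynomial in $n$ and $1/\zeta$. Repetition makes the failure probability exponentially small.

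### 4.3 Decomposition into Blocks

**Lemma 7 (Division).** There is an absolute constant $C_1\ge1$ with the following property. Given a nonempty $S\subseteq\mathcal I$ and $h\ge1$, one can compute in polynomial time at most $3|S|$ *blocks* $(S_b,Z_b,J_b)$ such that:

1. The sets $J_b$ partition $\mathcal J$. The sets $S_b$ partition $S\setminus Z$, where $Z=\bigcup_bZ_b\subseteq S$.
2. $|S_b|+|Z_b|\le C_1h^2$ for every $b$, and $\sum_b|Z_b|\le|S|/h$.
3. If $i\in S$ precedes every site of $Z_b$ on the list of $j$, then $i\in S_b$ if and only if $j\in J_b$.

Suppose that all sites of $Z_b$ are depots and that every occupied site outside $S$ is a depot. By property 3, calls from $J_b$ use only sites in $S_b\cup Z_b$ and depots outside $S$. No other call uses $S_b$. Deleting all other calls therefore changes neither the workloads on $S_b$ nor the sites that serve $J_b$. We call the resulting queue the *block system*.

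Let $x,y$ be configurations supported on $S$, and let $\mathcal B$ be a set of blocks. The *hybrid* $x^{\mathcal B}$ equals $y$ on $S_b$ and $\infty$ on $Z_b$ for each $b\in\mathcal B$. It equals $x$ elsewhere.

**Lemma 8 (Exchange).** If $j\in J_b$ for some $b\in\mathcal B$, then $c_j(x^{\mathcal B})\le c_j(y)$. Otherwise, $c_j(x^{\mathcal B})\le c_j(x)$.

### 4.4 Local Search

Fix an integer price $P\ge1$ and an accuracy $0<\eta\le1/100$. The *size* of a configuration is
$$
\|x\|=\sum_i\min\{x_i,P\}.
$$
A *plan* is a configuration with entries in $\{0,\dots,P-1,\infty\}$. Any configuration can be turned into a plan of the same size and no greater cost, by making each site with at least $P$ units a depot. Put
$$
Q=\lceil C_1P(8P/\eta)^2\rceil,\qquad \sigma=(2Q+1)Q .
$$

**Lemma 9 (Improving moves).** Let $q\le p$ be an integer. Let $x,y$ be plans with $\|x\|\le q$, $\|y\|\le q-\eta p$ and $c(y)<c(x)$. Some plan of size at most $q$ differs from $x$ at no more than $\sigma$ sites and has cost at most
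$$
c(x)-\frac{c(x)-c(y)}{6p}.
$$

Local search thus competes with plans that are slightly smaller than its budget. The next lemma bounds the loss from shrinking a plan.

**Lemma 10 (Interpolation).** Let $a\ge1$, $\eta\le\delta/(8a)$ and $Q\le\eta p$. Let $x,y$ be plans of size at most $2p$ such that, for some $q'$,
$$
\|x\|\le q'+a\eta p,\qquad \|y\|\le q'-\delta p/2 .
$$
Some plan of size at most $q'$ has cost at most $c(x)+(16a\eta/\delta)\,c(y)$.

## 5 From Depots to a Fleet of $p$ Units

Assumptions 1 and 2 and the bound $\Lambda\le p$ are in force throughout this section.

### 5.1 Staffing the Depots

Fix a configuration. Let $X_i$ be the stationary number of busy units at site $i$. Let $m_i(\theta)$ be the corresponding mean when every call rate is multiplied by $e^\theta$.

**Lemma 11 (Exponential moments).** For $\theta>0$, every site $i$ and every $F\subseteq\mathcal I$,
$$
\mathbb E\,e^{\theta X_i}\le e^{\theta m_i(\theta)},\qquad
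\sum_{i\in F}m_i(\theta)\le\sum_{i\in F}m_i(0)+(e^\theta-1)\Lambda .
$$

A single depot may need a large safety margin because it receives bursts of overflow. The second inequality shows that these margins are small in total.

We cannot afford to make every depot's shortage probability as small as $1/n$. Instead, we back up the depots by a hierarchy of sparser and better-staffed ones. Shortage probabilities fall exponentially in the margin, while Assumption 2 keeps the response time from the next level polynomial.

**Lemma 12 (Staffing).** There is an absolute constant $C_0\ge2$ with the following property. Let $k\ge C_0\Gamma^2$, and let $x$ have $|x|\le p$ and at most $p/k^3$ depots in $\mathcal I$. There are a configuration $x^0$, obtained from $x$ by adding $O(p/k^3)$ depots, and a placement $x'$ such that
$$
|x'|\le|x|+u(x^0)+O(p/k),\qquad c(x')\le c(x)+2z_0/k .
$$
They can be computed with high probability in time polynomial in $n$ and $k$.

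### 5.2 Concentrated Demand

A depot next to a large concentration of calls needs more units than any fixed price covers. We set units aside for such calls in advance.

Fix a target cost $z\ge z_0$, and let $R=z/\eta$. Let $a_j$ be the total call rate within travel time $2R$ of $j$. Define
$$
W_0=\lceil\max\{C_0\Gamma^2,1/\eta\}\rceil,\qquad W_{s+1}=W_s^{\alpha},
$$
where $\alpha\ge2$ is an integer that depends only on $\kappa$ and is chosen in §A.7. The intervals $(W_s,W_{s+1}]$ are disjoint. We can therefore find $W=W_s$, with $s<\lceil1/\eta\rceil$, such that
$$
\sum_{j:\ W<a_j\le W^\alpha}\lambda_j\le\eta\Lambda. \tag{2}
$$
Call $j$ *light* if $a_j\le W$ and *heavy* if $a_j>W^\alpha$. Let $\Lambda_0$ be the total rate of the subregions that are not light. Set $P=W^3$.

We reserve $\Lambda_0$ units. To pay for them, we must remove about as many units from an optimal placement. Removal changes which units other calls take, and this effect can spread far from the removed units. The next lemma bounds it.

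**Lemma 13 (Thinning).** Let $x$ be a placement with $|x|\le p$, $c(x)\le z$ and blocking probability at most $\eta$. There is a plan $y$ with
$$
\|y\|\le|x|-\Lambda_0+9\eta p,\qquad c(y)\le c(x)+12\eta z .
$$

### 5.3 The Algorithm

The accuracy $\eta$, the absolute constant $A$ and the threshold $p_0$ are fixed in §A.8.

**Algorithm 1 (Local search with depots).**

1. If $p<p_0$, solve the balance equations for every placement of $p$ units and return the best.
2. For each $z\in\{D,D/2,D/4,\dots\}$ with $z\ge D/(2p)^\Gamma$:
   - Compute $W$, $P$ and $\Lambda_0$ as in §5.2. Put $q=\lfloor p-\Lambda_0-A\eta p\rfloor$.
   - Start from the empty plan. Estimate, to accuracy $\eta z/(30p)$, the cost of every plan of size at most $q$ that differs from the current plan at no more than $\sigma$ sites. Move to one whose estimate improves on the current plan's by more than $\eta z/(10p)$. Repeat until there is none.
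   - Apply Lemma 12 with $k=W$. Discard the result if it has more than $p$ units. Otherwise, add arbitrary units until it has exactly $p$.
3. Estimate the costs of the remaining placements to accuracy $\eta D/(2p)^\Gamma$, and return the best.

## 6 Conclusions

Under Assumptions 1 and 2, with fixed $\kappa$ and $\Gamma$ and load per unit bounded away from one, identical exponential units that may share sites can be located to any fixed accuracy in randomized polynomial time. The exponents are very large, and we make no claim of practical efficiency.

Several cases remain open. The coupling does not apply to service times that depend on the call, and the staffing step does not apply when each site holds only one unit. We also do not know whether Theorem 4 holds without Assumption 2, or when the load per unit tends to one.

## References

Arora, S., Raghavan, P. and Rao, S. (1998). Approximation schemes for Euclidean $k$-medians and related problems. *Proc. 30th ACM Symposium on Theory of Computing*.

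Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K. and Pandit, V. (2004). Local search heuristics for $k$-median and facility location problems. *SIAM J. Computing* 33.

Berman, O., Krass, D. and Menezes, M. B. C. (2007). Facility reliability issues in network $p$-median problems: strategic centralization and co-location effects. *Operations Research* 55.

Berman, O. and Larson, R. C. (1982). The median problem with congestion. *Computers & Operations Research* 9.

Berman, O., Larson, R. C. and Parkan, C. (1987). The stochastic queue $p$-median problem. *Transportation Science* 21.

Budge, S., Ingolfsson, A. and Erkut, E. (2009). Approximating vehicle dispatch probabilities for emergency service systems with location-specific service times and multiple units per location. *Operations Research* 57.

Cohen-Addad, V., Klein, P. N. and Mathieu, C. (2019). Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Computing* 48. arXiv:1603.09535.

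Daskin, M. S. (1983). A maximum expected covering location model: formulation, properties and heuristic solution. *Transportation Science* 17.

Frederickson, G. N. (1987). Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Computing* 16.

Friggstad, Z., Rezapour, M. and Salavatipour, M. R. (2019). Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Computing* 48.

Geroliminis, N., Kepaptsoglou, K. and Karlaftis, M. G. (2011). A hybrid hypercube–genetic algorithm approach for deploying many emergency response mobile units in an urban network. *European J. Operational Research* 210.

Hua, C., Luo, J., Swersey, A. J. and Wen, Y. (2026). A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Hua, C., Swersey, A. J., Xing, W. and Zhang, Y. (2025). Optimizing server locations in spatial queues: parametric and nonparametric Bayesian optimization approaches. arXiv:2505.22249.

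Jarvis, J. P. (1985). Approximating the equilibrium behavior of multi-server loss systems. *Management Science* 31.

Jonckheere, M. and Leskelä, L. (2008). Stochastic bounds for two-layer loss systems. *Stochastic Models* 24.

Kolesar, P. and Blum, E. H. (1973). Square root laws for fire engine response distances. *Management Science* 19.

Larson, R. C. (1974). A hypercube queuing model for facility location and redistricting in urban emergency services. *Computers & Operations Research* 1.

Larson, R. C. (1975). Approximating the performance of urban emergency service systems. *Operations Research* 23.

OpenAI (2026). The approximation threshold for metric $k$-median. Preprint, github.com/openai/math.

---

## Supplementary Material: Proofs

### A.1 Proof of Lemma 6

A clock ring frees its unit in every system that contains it. A call received only by $x'$ shrinks the idle set of $x'$. Both events preserve the inclusion.

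Suppose that a common call takes $a$ in $x$ and $a'$ in $x'$. If $a$ is idle in $x'$, the inclusion makes it the first idle unit there as well, so $a'=a$. Otherwise $a$ is busy in $x'$ or absent from it. In either case the inclusion is preserved. Lists are sorted by response time, so (a) follows.

If $a'\ne a$, then $a'$ was idle in both systems and remains idle in $x$, so it becomes discrepant. If $a$ is at a depot of $x'$, no earlier site has an idle unit in $x'$, and this depot does. This proves (b). ∎

### A.2 Proof of Lemma 7

For each site with $\tau_i>0$, attach a pendant edge of length $\tau_i$ and move the site to its new endpoint. The graph stays planar, and $r_{ij}$ becomes a graph distance.

Assign every vertex to its nearest site in $S$, breaking ties by index. The resulting cell of a site contains that site. It also contains every shortest path from one of its vertices to the site, so it is connected. Contracting the cells gives a connected planar graph $G_S$ on $S$, which we take to be simple.

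We use the following theorem of Frederickson (1987). For $r\ge2$, the edges of a planar graph with $v$ vertices can be partitioned in polynomial time into regions of at most $r$ vertices each, so that the vertices lying in several regions number $O(v/\sqrt r)$, counted with multiplicity.

Apply it to $G_S$ with $r=\lfloor C_1h^2\rfloor$, for $C_1$ large enough. If $|S|=1$, use a single region. There are at most $3|S|$ regions. Let $V_b$ be their vertex sets, and let $Z$ be the set of vertices in more than one. Put $Z_b=V_b\cap Z$ and $S_b=V_b\setminus Z$. Let $i(j)$ be the first site of $S$ on the list of $j$, and assign $j$ to one block with $i(j)\in V_b$. Properties 1 and 2 hold.

For property 3, follow a shortest path from $j$ to $i$. Suppose that a vertex $v$ on this path lies in the cell of $i'$. Then $i'$ is closer to $v$ than $i$ is, or is equally close and has $i'\le i$. By the triangle inequality, $i'$ equals or precedes $i$ on the list of $j$, so $i'\notin Z_b$.

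The path thus gives a walk in $G_S$ from $i(j)$ to $i$ that avoids $Z_b$. Every edge leaving $S_b$ ends in $Z_b$. Hence $i\in S_b$ if and only if $i(j)\in S_b$. Since $i(j)\notin Z_b$, the latter is equivalent to $j\in J_b$. ∎

### A.3 Proof of Lemma 8

Obtain $\hat x$ and $\hat y$ from $x$ and $y$ by making every site of $\bigcup_{b\in\mathcal B}Z_b$ a depot.

For $b\in\mathcal B$, the configurations $x^{\mathcal B}$ and $\hat y$ have the same block system. So $c_j(x^{\mathcal B})=c_j(\hat y)$ for $j\in J_b$.

The configurations $x^{\mathcal B}$ and $\hat x$ differ only on the sets $S_b$ with $b\in\mathcal B$. The remaining calls never reach these sites. Conversely, calls from these blocks use only depots outside their own $S_b$, so they do not affect which sites serve the remaining calls. Hence $c_j(x^{\mathcal B})=c_j(\hat x)$ for every remaining $j$.

Lemma 6(a) completes the proof. ∎

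### A.4 Proofs of Lemmas 9 and 10

Apply Lemma 7 to the union $S$ of the supports of $x$ and $y$, with $h=8P/\eta$. Define the integers
$$
\Delta_b=\sum_{i\in S_b}\bigl(\min\{y_i,P\}-\min\{x_i,P\}\bigr)+P|Z_b| .
$$
The size of $x$ on $Z$ is at most $P\sum_b|Z_b|$. Since $|S|\le4p$, we have $2P\sum_b|Z_b|\le\eta p$. Therefore
$$
|\Delta_b|\le Q,\qquad
\sum_b\Delta_b\le\|y\|-\|x\|+\eta p,\qquad
\|x^{\mathcal B}\|\le\|x\|+\sum_{b\in\mathcal B}\Delta_b . \tag{3}
$$

*Lemma 9.* List the numbers $\Delta_b$ together with $q-\|x\|$ copies of $-1$. By (3), their sum is at most zero. Add copies of $+1$ until it is zero.

This list splits into zero-sum groups of at most $2Q+1$ entries, by the one-dimensional Steinitz argument. Order the entries so that a positive partial sum is followed by a negative entry, and a negative partial sum by a positive entry. All partial sums then lie in $[-Q,Q]$. If there are more than $2Q+1$ entries, two of the first $2Q+2$ partial sums coincide. Remove the zero-sum group between them and repeat.

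Let $\mathcal B$ be the set of blocks in one group. Then $\sum_{b\in\mathcal B}\Delta_b\le q-\|x\|$, so $x^{\mathcal B}$ is a plan of size at most $q$. It differs from $x$ at no more than $\sigma$ sites. Summing Lemma 8 over the groups gives
$$
\sum_{\mathcal B}\bigl(c(x^{\mathcal B})-c(x)\bigr)\le c(y)-c(x).
$$
Here $|S|\le2p$, so at most $6p$ groups contain a block. One of them gives the stated improvement. ∎

*Lemma 10.* We may assume $\|x\|>q'$. Then (3) gives
$$
-\sum_b\Delta_b\ge\delta p/2-\eta p\ge\delta p/4 .
$$
Each $|\Delta_b|$ is at most $\eta p$. From the blocks with $\Delta_b<0$, greedily form disjoint groups $\mathcal B$ with
$$
a\eta p\le-\sum_{b\in\mathcal B}\Delta_b\le2a\eta p .
$$
This produces at least $\lfloor\delta/(8a\eta)\rfloor\ge\delta/(16a\eta)$ groups. For one of them,
$$
\sum_{b\in\mathcal B}\sum_{j\in J_b}w_jc_j(y)\le(16a\eta/\delta)\,c(y).
$$
Its hybrid has size at most $q'$ by (3), and has the stated cost by Lemma 8. ∎

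### A.5 Proof of Lemma 11

Put $\beta_+=(e^\theta-1)/\theta$ and $\beta_-=(1-e^{-\theta})/\theta$. Let $\mathcal L$ be the generator of the system. Let $\mathcal L'$ be the generator with call rates $\beta_+\lambda_j$ and service rate $\beta_-$. Since $\beta_+/\beta_-=e^\theta$, the stationary mean number of busy units at $i$ under $\mathcal L'$ is $m_i(\theta)$.

Let $v_t(U)$ be the expected number of busy units at $i$ at time $t$ under $\mathcal L'$, starting from the busy set $U$. Then $\partial_tv_t=\mathcal L'v_t$. Lemma 6, with one initial discrepancy, gives
$$
0\le v_t(U\cup\{a\})-v_t(U)\le1 .
$$
For $0\le y\le1$, convexity gives
$$
e^{\theta y}-1\le\theta\beta_+y,\qquad e^{-\theta y}-1\le-\theta\beta_-y .
$$
Apply the first bound to arrivals and the second to service completions. This yields
$$
\mathcal Le^{\theta v_t}\le\theta e^{\theta v_t}\,\mathcal L'v_t=\partial_te^{\theta v_t}.
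$$

Let $U_s$ be the busy set of the original system started empty, and let $X_i(s)$ count its units at $i$. The process $\exp(\theta v_{t-s}(U_s))$, for $0\le s\le t$, is a nonnegative local supermartingale, and hence a supermartingale. Therefore
$$
\mathbb E\,e^{\theta X_i(t)}\le e^{\theta v_t(\emptyset)}\le e^{\theta m_i(\theta)} .
$$
The last step uses Lemma 6(a). Letting $t\to\infty$ and applying Fatou's lemma proves the first claim.

By Lemma 6(a), $m_i(\theta)\ge m_i(0)$ at every site, including $0$. These increases sum to $(e^\theta-1)\Lambda$, which proves the second claim. ∎

### A.6 Proof of Lemma 12

*Step 1: The hierarchy.* Let $k_\ell=2^\ell k$. For $\ell\ge1$, compute a constant-factor approximate $\lfloor p/k_\ell^3\rfloor$-Median solution $F_\ell$, taking $F_\ell=\emptyset$ when this number is zero. Such solutions can be found in polynomial time in any metric (Arya et al. 2004), and the $r_{ij}$ are distances by §A.2.

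Let $S$ be the union of the support of $x$ and all the $F_\ell$. Then $|S|\le3p$. If $S$ is empty, take $x'=x^0=x$. Otherwise, for each $\ell\ge1$ apply Lemma 7 to $S$ with $h=k_\ell^3$, and write $Z^\ell$ for the resulting set $Z$. Define
$$
H_\ell=\bigcup_{s\ge\ell}(F_s\cup Z^s)\qquad(\ell\ge1).
$$
Let $H_0$ consist of $H_1$ and the depots of $x$ in $\mathcal I$. Then $|H_\ell|=O(p/k_\ell^3)$ for all $\ell\ge0$, and $H_\ell$ is empty once $k_\ell^3>3p$.

Obtain $x^0$ from $x$ by making every site of $H_0$ a depot. Suppose that $x^\ell$ has been defined, with depot set $H_\ell$. Put $\theta=1/k_\ell$, and let $X_i$ and $m_i(\cdot)$ refer to $x^\ell$. Obtain $x^{\ell+1}$ by giving each $i\in H_\ell\setminus H_{\ell+1}$ an integer number $\nu_i$ of units, where
$$
0\le\nu_i-(1+\theta)m_i(\theta)-k_\ell^2\le3 .
$$
Simulation finds such integers. After $O(\log 2p)$ steps we reach a placement $x'$.

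*Step 2: Shortages are rare.* The function $se^{-\theta s}$ decreases for $s\ge1/\theta$, and $\nu_i\ge1/\theta$. By Lemma 11,
$$
\mathbb E[X_i;\,X_i\ge\nu_i]
\le\nu_ie^{-\theta\nu_i}\,\mathbb E\,e^{\theta X_i}
\le\nu_i\,e^{-\theta^2m_i(\theta)-k_\ell}
=O(k_\ell^2e^{-k_\ell}). \tag{4}
$$
The last step uses $me^{-\theta^2m}\le k_\ell^2$ for $m\ge0$.

In $x^\ell$, a call takes a unit numbered above $\nu_i$ at $i$ only if $X_i\ge\nu_i$ just before it. Upward and downward crossings of each level have equal stationary rates. The rate of such calls is therefore at most $\mathbb E[X_i;\,X_i>\nu_i]$.

Consider a block $b$ of the division at level $\ell+1$. The sites of $Z_b$ are depots in both $x^\ell$ and $x^{\ell+1}$, and both configurations are supported on $S$. Start the block system of $x^\ell$ in stationarity. Start that of $x^{\ell+1}$ with each of its units in the same state.

The only altered sites used by these systems lie in $S_b$, and there are $O(k_\ell^6)$ of them. By Lemma 6(b), the expected number of discrepant units is at all times at most the sum of the left side of (4) over these sites.

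A call goes to different sites in the two systems only if there is a discrepant unit, or $X_i\ge\nu_i$ at an altered site of $S_b$. For each subregion, the probability of this is at most
$$
\xi_\ell=O(k_\ell^8e^{-k_\ell}).
$$
Letting time tend to infinity gives
$$
c(x^{\ell+1})\le c(x^\ell)+\xi_\ell\,d(x^{\ell+1}), \tag{5}
$$
$$
u(x^{\ell+1})\le u(x^\ell)-\sum_{i\in H_\ell\setminus H_{\ell+1}}m_i(0)+\xi_\ell\Lambda . \tag{6}
$$

*Step 3: Summing over the levels.* Since $F_{\ell+1}\subseteq H_{\ell+1}$, Assumption 2 gives
$$
d(x^{\ell+1})=O\bigl((16k_\ell^3)^\Gamma z_0\bigr).
$$
This includes the case where $F_{\ell+1}$ is empty. Recall that $k_\ell\ge C_0\Gamma^2$. For $C_0$ large enough, we obtain $\xi_\ell\le1/k_\ell$ and $\xi_\ell\,d(x^{\ell+1})\le z_0/k_\ell$. Summing (5) and using $c(x^0)\le c(x)$ proves the cost bound.

By Lemma 11 and (6), the number of units installed at step $\ell$ is at most
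$$
\sum_{i\in H_\ell\setminus H_{\ell+1}}m_i(0)+O(\theta\Lambda)+(k_\ell^2+3)|H_\ell|
\;\le\;u(x^\ell)-u(x^{\ell+1})+O(p/k_\ell).
$$
Summing over $\ell$ and using $|x^0|\le|x|$ proves the bound on $|x'|$. ∎

### A.7 Proof of Lemma 13

If no subregion is heavy, then $\Lambda_0\le\eta p$ by (2), and it suffices to turn $x$ into a plan. Assume that heavy subregions exist.

*Step 1: Many units lie near heavy subregions.* Call $i$ a *core site* if $r_{ij}\le R$ for some heavy $j$. Calls with response time above $R$ have rate at most $\Lambda z/R\le\eta p$. Lost calls also have rate at most $\eta p$. All other calls from heavy subregions are served at core sites. Each unit serves calls at rate at most one, so (2) gives
$$
\sum_{i\text{ core}}x_i\ge\Lambda_0-3\eta p. \tag{7}
$$

Let $\mathcal O$ be a maximal set of heavy subregions at pairwise travel time above $4R$. Their balls of radius $2R$ are disjoint, so $|\mathcal O|\le p/W^\alpha$. Define
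$$
\phi(i)=\min_{o\in\mathcal O}r_{io}.
$$
By maximality, every core site has $\phi(i)\le5R$.

*Step 2: Adding depots.* Put
$$
K=(2P/\eta)^\Gamma,\qquad L=C_1P^3/\eta^4,\qquad T=\ln(LK/\eta),\qquad\gamma=\frac{\eta^2}{TL}.
$$
Consider the radii $5R,10R,20R,\dots$, ending with the first radius $\varrho^*\ge\max\{10R,Kz/\gamma\}$. Obtain $x^+$ from $x$ by making the following sites depots.

1. All sites with at least $P/\eta$ units.
2. The set $Z$ from Lemma 7, applied to the support of $x$ with $h=P/\eta$.
3. The sites of an optimal $\lfloor\eta p/P\rfloor$-Median solution.
4. For each $o\in\mathcal O$ and each radius $\varrho$, cover the sites with $r_{io}\le\varrho$ by at most $(4/\gamma)^\kappa$ sets of travel-time diameter at most $\gamma\varrho$. Take a site with the least turnout time from each set.

Each of the first three classes has at most $\eta p/P$ sites. Since $1/\eta\le W$ and $\Gamma\le W$, the quantities $L$, $T$, $1/\gamma$ and the number of radii are all at most $W^{O(1)}$. The fourth class therefore has at most $pW^{O(\kappa)-\alpha}$ sites. Choose $\alpha$, depending only on $\kappa$, so that this is at most $p/W^4\le\eta p/P$.

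Write $d_j=d_j(x^+)$. The third class and Assumption 2 give
$$
\sum_j\lambda_jd_j\le K\Lambda z. \tag{8}
$$
The fourth class, used with the smallest radius that is at least $\phi(i)$, gives
$$
d_j\le r_{ij}+\gamma\max\{5R,2\phi(i)\}\qquad\text{for all }j\text{ and all }i\text{ with }\phi(i)\le\varrho^*. \tag{9}
$$

*Step 3: Removing units.* Call a block *good* if
$$
\sum_{j\in J_b}\lambda_j\le L\qquad\text{and}\qquad\sum_{j\in J_b}\lambda_jd_j\le KLz .
$$
By (8), at most $2p/L$ blocks are not good. Each block has at most $C_1(P/\eta)^3$ units outside depots. So the blocks that are not good contain at most $2\eta p$ such units in total.

Obtain $x^-$ from $x^+$ by removing all units at core sites that lie in good blocks and are not depots. The depots have total size at most $4\eta p$. By (7),
$$
\|x^-\|\le|x|-(\Lambda_0-3\eta p)+2\eta p+4\eta p=|x|-\Lambda_0+9\eta p .
$$

*Step 4: How far the effect travels.* Only good blocks change their costs. Fix one, and run its block systems under $x^+$ and $x^-$ from the empty state, with the same calls and clocks. Let $Y(t)$ be the sum of the response times under $x^-$ of all their calls up to time $t$.

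We claim that, if a non-depot site $i$ holds a removed or discrepant unit at time $t$, then
$$
\phi(i)\le5R+2Y(t). \tag{10}
$$
This holds for removed units, because they are at core sites. By Lemma 6(b), a unit at a non-depot site $i'$ becomes discrepant only in the following way. A call from some $j$ takes it under $x^-$, and takes a removed or discrepant unit at a non-depot site $i$ under $x^+$. Then $r_{ij}\le r_{i'j}$, and the triangle inequality gives
$$
\phi(i')\le\phi(i)+r_{ij}+r_{i'j}\le\phi(i)+2r_{i'j}.
$$
The same call raises $Y$ by $r_{i'j}$. So (10) follows by induction over the calls.

*Step 5: The increase in cost.* Let $\rho_j^+$ and $\rho_j^-$ be the response times that a call from $j\in J_b$ would receive at time $T$. Put $Y=Y(T)$. If $\rho_j^->\rho_j^+$, the unit chosen under $x^+$ is removed or discrepant and is not at a depot, so its site satisfies (10).

If $5R+2Y\le\varrho^*$, then (9) bounds the difference by $\gamma(10R+4Y)$. Otherwise $Y>\varrho^*/4$, and the difference is at most $d_j$. In all cases,
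$$
\rho_j^--\rho_j^+\le10\gamma R+4\gamma Y+4d_jY/\varrho^*. \tag{11}
$$

Put $E_b=\sum_{j\in J_b}\lambda_jc_j(x^-)$. Compare each block system with its stationary version, as in §4.2. Its total call rate is at most $L$, so
$$
\mathbb EY\le TE_b,\qquad
\mathbb E\rho_j^+\le c_j(x^+),\qquad
c_j(x^-)\le\mathbb E\rho_j^-+Le^{-T}d_j .
$$
Take expectations in (11), multiply by $\lambda_j$, and sum over $J_b$. Since the block is good,
$$
\sum_{j\in J_b}\lambda_j\bigl(c_j(x^-)-c_j(x^+)\bigr)
\le10\gamma R\sum_{j\in J_b}\lambda_j+4TL\Bigl(\gamma+\frac{Kz}{\varrho^*}\Bigr)E_b+\frac{\eta}{K}\sum_{j\in J_b}\lambda_jd_j .
$$
Here $\gamma R\le\eta z$, and the coefficient of $E_b$ is at most $8\eta^2$. Sum over the good blocks, use (8), and divide by $\Lambda$:
$$
c(x^-)\le c(x^+)+11\eta z+8\eta^2c(x^-).
$$
Since $c(x^+)\le c(x)\le z$ and $\eta\le1/100$, this gives $c(x^-)\le c(x)+12\eta z$. Turning $x^-$ into a plan completes the proof. ∎

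### A.8 Proof of Theorem 5

*Parameters.* Put $p'=\lceil(1-\delta)p\rceil$. The absolute constant $A$ is fixed below, and $\eta$ is a sufficiently small absolute multiple of $\varepsilon\delta$.

Choose $p_0$ so that, for all $p\ge p_0$ and every possible value of $W$,
$$
Q\le\eta p,\qquad(2p)^\Gamma e^{-\delta^2p/2}\le\eta .
$$
The numbers $W,P,Q,\sigma$ and $p_0$ can all be bounded by $(2\Gamma)^{C'}$, where $C'$ depends only on $\varepsilon,\delta,\kappa$. If $p<p_0$, Step 1 of the algorithm is exact and takes time $n^{O(p_0)}$. Assume $p\ge p_0$, and for now that all simulations have the requested accuracy.

For a placement with between $p'$ and $p$ units, comparison with an infinite-server queue and the Poisson tail bound give
$$
\Pi\le\Pr\{\mathrm{Poisson}(\Lambda)\ge p'\}\le e^{-(p'-\Lambda)^2/(2p')}\le e^{-\delta^2p/2}.
$$
Thus $\Pi\le\eta$ and $\Pi D\le\eta z_0$.

Let $x^*$ and $x^\circ$ be optimal placements with $p$ and $p'$ units. By (1), they also minimize $c$ for these fleet sizes. Lemma 6(a) and (1) give
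$$
c(x^*)\le\mathrm{OPT}_H(p)+\eta z_0,\qquad
z_0\le c(x^*)\le c(x^\circ)\le2\,\mathrm{OPT}_H(p').
$$
One of the values $z$ tried by the algorithm satisfies $c(x^\circ)\le z\le2c(x^\circ)$. We follow that iteration.

*A good plan fits the budget.* Apply Lemma 13 to $x^*$ and $x^\circ$, obtaining plans $y^*$ and $y^\circ$ of size at most $2p$. Put $q'=q-\eta p$. Since $\eta p\ge1$,
$$
\|y^*\|\le q'+(A+11)\eta p,\qquad
\|y^\circ\|\le q'+(A+12)\eta p-\delta p\le q'-\delta p/2 .
$$
Lemma 10, with $a=A+11$, gives a plan $y$ with
$$
\|y\|\le q-\eta p,\qquad c(y)\le c(x^*)+O(\eta/\delta)\,z .
$$

*Local search finds a comparable plan.* When the search stops at a plan $x$, no permitted move lowers the true cost by more than
$$
\frac{\eta z}{10p}+\frac{2\eta z}{30p}=\frac{\eta z}{6p}.
$$
By Lemma 9,
$$
c(x)\le c(y)+\eta z\le c(x^*)+O(\eta/\delta)\,z\le2z. \tag{12}
$$

*Staffing uses at most $p$ units.* The plan has $|x|\le q$ and at most $q/P\le p/W^3$ depots. So Lemma 12 applies with $k=W$. Each call counted by $u(x^0)$ is of at least one of three kinds.

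- Calls from subregions that are not light. Their rate is $\Lambda_0$.
- Calls with response time above $R$. Their rate is at most $\Lambda c(x^0)/R\le2\eta p$.
- Calls from light subregions that a depot serves within time $R$. Any two such subregions for the same depot are within travel time $2R$ of each other. Their rate is therefore at most $W$ per depot, and $O(p/W^2)$ in total.

Since $1/W\le\eta$, the staffed placement $x'$ satisfies
$$
|x'|\le q+\Lambda_0+O(\eta p).
$$
The constant here does not depend on $A$. Take $A$ to be this constant. Then $|x'|\le p$, so the placement is not discarded.

*Quality.* Adding units does not increase $c$, and Step 3 loses at most $2\eta z_0$. By (1), (12) and Lemma 12, the returned placement $\hat x$ has
$$
f(\hat x)\le c(\hat x)\le\mathrm{OPT}_H(p)+O(\eta/\delta)\,z\le\mathrm{OPT}_H(p)+\varepsilon\,\mathrm{OPT}_H(p').
$$

*Running time.* There are $O(\Gamma\log2p)$ values of $z$. Each move lowers the true cost by at least $\eta z/(30p)$, so a search makes at most $30p(2p)^\Gamma/\eta$ moves. Each move examines at most $(N(P+1))^\sigma$ plans. Each simulation takes time polynomial in $n$, $1/\eta$ and $(2p)^\Gamma$.

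Repeat the simulations often enough that all are accurate with probability at least $1-1/n$, and stop the algorithm if it exceeds these bounds. The total time is $n^{(2\Gamma)^C}$ for some $C=C(\varepsilon,\delta,\kappa)$. ∎

### A.9 Proof of Theorem 4

Put $k=\lceil\max\{C_0\Gamma^2,C_2/\delta\}\rceil$, where $C_2$ is a large absolute constant. Let $x$ have depots at the sites of an optimal $\lfloor p/k^3\rfloor$-Median solution, and no other units. By Assumption 2, $c(x)\le(2k^3)^\Gamma z_0$.

Since $u(x^0)\le\Lambda$, Lemma 12 gives a placement with at most $\Lambda+O(p/k)\le(1-\delta)p$ units. Add units until there are $\lceil(1-\delta)p\rceil$. By Lemma 6(a) and (1),
$$
\mathrm{OPT}_H(\lceil(1-\delta)p\rceil)\le\bigl((2k^3)^\Gamma+1\bigr)z_0\le\bigl((2k^3)^\Gamma+1\bigr)\,\mathrm{OPT}_H(p).
$$
The factor on the right depends only on $\Gamma$ and $\delta$. Apply Theorem 5 with $\varepsilon$ divided by this factor. ∎
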